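# A Short Proof of Source Identifiability in Nonnegative Blind Source Separation Based on Determinant Measure

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the source identifiability theorem of Yang, Xiang, Xie, Ding and Rong. The theorem concerns noiseless mixtures of $n$ nonnegative sources through a matrix of full column rank, with each source and each observation summing to one. It states that, if some $n\times n$ submatrix of the sources has D-measure one after row normalization, then maximizing the D-measure of the nonnegative sum-to-one outputs recovers the sources up to permutation. Our proof rests on one fact, read directly from the definition of the determinant: the absolute determinant of a stochastic matrix is at most the largest entry of any one of its rows. Neither Hadamard's nor Fischer's inequality is needed, no equality case has to be analyzed, and the determined and over-determined cases are treated together. Under the same assumptions, the argument also gives a sharp error bound for feasible outputs whose D-measure exceeds one quarter of the maximum.**

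***Index Terms*—Blind source separation, nonnegative sources, source identifiability, determinant-based sparseness measure, stochastic matrix.**

## I. Introduction

Nonnegative blind source separation (NBSS) seeks to recover nonnegative signals from their linear mixtures when the mixing matrix is unknown. Yang *et al.* [1] approached this task by maximizing a determinant of the outputs, which they called the D-measure. Their main theorem says that every maximizer separates the sources, provided that the mixtures are noiseless and normalized, the mixing matrix has full column rank, and a square source submatrix has D-measure one after normalization. There are two existing routes to this theorem.

The route in [1] builds on the volume maximization analysis of Wang *et al.* [2]. It first characterizes the matrices of D-measure one through Fischer's inequality. The determined case is then referred to [2, Theorem 2]. The over-determined case is reduced, through a rank factorization, to [2, Lemma 1]. As quoted in [1], that lemma says that a stochastic matrix has absolute determinant at most one, with equality only for permutation matrices. Thus the decisive step is not proved in [1].

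The second route comes from nonnegative matrix factorization. Fu, Huang and Sidiropoulos [3] proved identifiability for a closely related determinant criterion under the more general *sufficiently scattered* condition. Related maximum-volume criteria are studied in [4], [5]. When specialized to the setting of [1], the argument of [3] is the simplest earlier proof that we know. It applies Hadamard's inequality, compares the L2-norm of each row with its sum, and then determines when equality holds.

In this paper, we replace these three steps by one estimate of the determinant expansion. The estimate shows that each row of an optimal global (unmixing times mixing) matrix contains an entry equal to one, which is essentially the desired conclusion. The reduction to the global matrix is standard and appears in [1], [3]. The estimate itself is a weak form of the permanent bound of Jurkat and Ryser [6], and we prove it from scratch. Our contribution is to use it to obtain a simpler, self-contained proof of the full theorem of [1].

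Section II states the estimate, the model and the results. Section III compares the proof with the earlier ones, and Section IV concludes. The proof of the theorem consists of Appendices A and B. Appendix C proves the additional error bound.

Our notation is listed below.

| Symbol | Meaning |
|---|---|
| $\mathbf Q,\ \mathbf q_i,\ q_{ij}$ | a matrix, its $i$th row, its $(i,j)$th entry |
| $\mathbf Q\ge 0$ | every entry of $\mathbf Q$ is nonnegative |
| $\mathbf 1,\ \mathbf I$ | all-one column vector, identity matrix |
| $\lVert\mathbf q\rVert_1,\ \lVert\mathbf q\rVert_\infty$ | sum and maximum of the absolute entries of $\mathbf q$ |

A square matrix $\mathbf Q$ is *stochastic* if $\mathbf Q\ge0$ and $\mathbf Q\mathbf 1=\mathbf 1$. A *coordinate vector* is a row or column of $\mathbf I$.

## II. Identifiability of NBSS Based on Determinant Measure

Let $n$ sources, each with $K$ samples, produce $m\ge n$ observations

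$$\mathbf X=\mathbf A\mathbf S,\qquad \mathbf A\in\Re^{m\times n},\quad \mathbf S\in\Re^{n\times K}. \tag{1}$$

An unmixing matrix $\mathbf W\in\Re^{n\times m}$ gives the outputs $\mathbf Y=\mathbf W\mathbf X$. We assume the following.

A1) $\mathbf S\ge0$ and $\mathbf S\mathbf 1=\mathbf 1$.

A2) $\mathbf A$ has rank $n$.

A3) $\mathbf X\mathbf 1=\mathbf 1$.

All three are assumed in [1], where A3) is the standing normalization of the observations and $\mathbf A$ is the mixing matrix after that normalization. The further assumption $\mathbf A\ge0$ made in [1] will not be needed.

### A. Sparseness measure

The D-measure [1] of a nonnegative matrix $\mathbf V$ with unit row sums is

$$D(\mathbf V)=\det(\mathbf V\mathbf V^T). \tag{2}$$

For a square matrix it is the squared determinant, which the following lemma controls.

*Lemma 1:* For every $\mathbf Q\in\Re^{n\times n}$ and every row index $i$,

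$$|\det(\mathbf Q)|\le\|\mathbf q_i\|_\infty\prod_{k\ne i}\|\mathbf q_k\|_1. \tag{3}$$

In particular, a stochastic matrix $\mathbf Q$ with $|\det(\mathbf Q)|\ge1$ is a permutation matrix.

*Proof:* See Appendix A. ∎

### B. NBSS model

The model to be analyzed is [1, Eq. (6)]:

$$\text{Maximize: }\ \det(\mathbf W\mathbf X\mathbf X^T\mathbf W^T)\qquad\text{s.t.}\quad \mathbf W\mathbf X\ge0,\quad \mathbf W\mathbf 1=\mathbf 1. \tag{4}$$

For a feasible $\mathbf W$, the outputs are nonnegative and sum to one by A3), so the objective is $D(\mathbf Y)$.

### C. Source identifiability

The following is Theorem 1 of [1], together with its converse.

*Theorem 1 (Source Identifiability):* Assume A1)–A3). Suppose that $\mathbf S$ has an $n\times n$ submatrix which, after each row is divided by its (positive) sum, becomes a matrix $\hat{\mathbf S}$ with $D(\hat{\mathbf S})=1$. Then (4) has maximum value $D(\mathbf S)>0$, and $\mathbf W^*$ is an optimal solution if and only if

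$$\mathbf W^*\mathbf A=\mathbf P \tag{5}$$

for some permutation matrix $\mathbf P$.

*Proof:* See Appendix B. ∎

Since (3) holds whatever the value of the determinant, it also applies to solutions that are only nearly optimal.

*Corollary 1:* Under the assumptions of Theorem 1, let $\mathbf W$ be feasible for (4), and let $\gamma=\sqrt{D(\mathbf Y)/D(\mathbf S)}$. If $\gamma>1/2$, then there is a permutation $\pi$ such that

$$\|\mathbf y_i-\mathbf s_{\pi(i)}\|_1\le2(1-\gamma),\qquad i=1,\dots,n. \tag{6}$$

For every $n\ge2$ and $\gamma\in(1/2,1]$, there is an instance in which the right-hand side cannot be reduced.

*Proof:* See Appendix C. ∎

## III. Comparison with Existing Proofs

The proof in [1], the specialization of [3] and the present proof all come down to showing that a stochastic matrix $\mathbf Q$ with $|\det(\mathbf Q)|\ge1$ is a permutation matrix. The specialization of [3] does so through

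$$|\det(\mathbf Q)|\le\prod_k\|\mathbf q_k\|_2\le\prod_k\|\mathbf q_k\|_1=1. \tag{7}$$

The first step is Hadamard's inequality, whose usual proofs require orthogonalization or the spectral theorem. One can avoid it by using the classical bound of the determinant, or the permanent, by the product of the row sums. Either way, the resulting bound is the constant 1, and the matrices attaining it must be identified by a second argument.

In contrast, (3) gives

$$|\det(\mathbf Q)|\le\max_j q_{ij}\qquad\text{for every } i. \tag{8}$$

Its proof is as short as that of the row-sum bound, but its right-hand side is the very entry that we wish to show equals one. No second argument is required. Moreover, Lemma 1 handles both the hypothesis on $\hat{\mathbf S}$ and the conclusion on $\mathbf W^*\mathbf A$. Table I summarizes the comparison.

TABLE I: INGREDIENTS OF THREE PROOFS OF THEOREM 1

| | Yang *et al.* [1] | Fu *et al.* [3], specialized | This paper |
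|---|---|---|---|
| Results invoked | Fischer's inequality; Lemma 1 and Theorem 2 of [2] | Hadamard's inequality | None beyond basic linear algebra |
| Intermediate L2-norm estimate | Yes | Yes | No |
| Analysis of equality cases | Yes | Yes | No |
| Separate cases $m=n$, $m>n$ | Yes | No | No |

*Remark 1:* The simplification concerns the theorem of [1]. Our argument uses the nonnegativity of $\mathbf W\mathbf A$, which need not hold under the weaker sufficiently scattered condition. It therefore does not replace [3] in that generality.

## IV. Conclusion

The identifiability theorem of [1] has been proved in full from an elementary bound on the determinant expansion, applied once to the source submatrix and once to the global matrix. Under the same assumptions, this bound also shows that feasible outputs with a fraction $\gamma^2>1/4$ of the maximal D-measure lie within L1-distance $2(1-\gamma)$ of the permuted sources.

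## Appendix A: Proof of Lemma 1

*Proof.* Let $\sigma$ run over the permutations of $\{1,\dots,n\}$. In each term of the determinant, bound the factor from row $i$ by $\|\mathbf q_i\|_\infty$. This gives

$$|\det(\mathbf Q)|\le\|\mathbf q_i\|_\infty\sum_\sigma\prod_{k\ne i}|q_{k\sigma(k)}|\le\|\mathbf q_i\|_\infty\prod_{k\ne i}\sum_{j=1}^n|q_{kj}|.$$

The last step holds because a permutation is determined by its values at $k\ne i$, so different permutations give different terms of the expanded product. This is (3).

If $\mathbf Q$ is stochastic and $|\det(\mathbf Q)|\ge1$, then by (3) every row has an entry at least 1, and so is a coordinate vector. The rows are distinct because $\det(\mathbf Q)\ne0$. Hence $\mathbf Q$ is a permutation matrix. ∎

## Appendix B: Proof of Theorem 1

*Proof.* The matrix $\hat{\mathbf S}$ is stochastic and $\det^2(\hat{\mathbf S})=1$, so it is a permutation matrix by Lemma 1. Thus the columns of $\mathbf S$ include a positive multiple of every coordinate vector. In particular, $\mathbf S$ has rank $n$ and $D(\mathbf S)>0$.

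For any $\mathbf W$, put $\mathbf Q=\mathbf W\mathbf A$, so that $\mathbf W\mathbf X=\mathbf Q\mathbf S$. The columns of $\mathbf Q\mathbf S$ include a positive multiple of every column of $\mathbf Q$. As $\mathbf S\ge0$, it follows that $\mathbf W\mathbf X\ge0$ if and only if $\mathbf Q\ge0$. Also, $\mathbf W\mathbf 1=\mathbf W\mathbf X\mathbf 1=\mathbf Q\mathbf S\mathbf 1=\mathbf Q\mathbf 1$. Hence $\mathbf W$ is feasible exactly when $\mathbf Q$ is stochastic, and its objective value is

$$\det(\mathbf Q\mathbf S\mathbf S^T\mathbf Q^T)={\det}^2(\mathbf Q)\,D(\mathbf S). \tag{9}$$

A left inverse of $\mathbf A$, which exists by A2), gives $\mathbf Q=\mathbf I$ and the value $D(\mathbf S)$. Any feasible $\mathbf W$ doing at least as well has $|\det(\mathbf Q)|\ge1$, so $\mathbf Q$ is a permutation matrix by Lemma 1. Conversely, whenever $\mathbf Q$ is a permutation matrix, $\mathbf W$ is feasible and has value exactly $D(\mathbf S)$. ∎

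## Appendix C: Proof of Corollary 1

*Proof.* By Appendix B, $\mathbf Q=\mathbf W\mathbf A$ is stochastic and $|\det(\mathbf Q)|=\gamma$. By (8), each row $i$ has an entry $q_{i\pi(i)}\ge\gamma$.

Suppose that $\pi(i)=\pi(k)$ for some $i\ne k$. In that column, both rows have their entry in $[\gamma,1]$, and their other entries lie in $[0,1-\gamma]$. Hence $\|\mathbf q_i-\mathbf q_k\|_\infty\le1-\gamma$. Replacing row $i$ by $\mathbf q_i-\mathbf q_k$ preserves the determinant, so (3) yields $\gamma\le1-\gamma$. This contradicts $\gamma>1/2$, and therefore $\pi$ is a permutation. Since each source has L1-norm one,

$$\|\mathbf y_i-\mathbf s_{\pi(i)}\|_1=\Big\|\sum_{j\ne\pi(i)}q_{ij}(\mathbf s_j-\mathbf s_{\pi(i)})\Big\|_1\le2(1-q_{i\pi(i)})\le2(1-\gamma).$$

For sharpness, take $\mathbf A=\mathbf I$ and $\mathbf S=[\,\mathbf I\ \ \mathbf 0\,]$. Let $\mathbf W$ be $\mathbf I$ with its first row replaced by $(\gamma,1-\gamma,0,\dots,0)$. Then $\mathbf W$ is feasible, $D(\mathbf Y)=\gamma^2D(\mathbf S)$, and $\min_j\|\mathbf y_1-\mathbf s_j\|_1=2(1-\gamma)$. ∎
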